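\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}

\newcommand{\defeq}{\coloneqq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\msig}{\boldsymbol{\Sigma}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\md}{\mathbf{D}}
\newcommand{\me}{\mathbf{E}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\mpp}{\mathbf{P}}
\newcommand{\mq}{\mathbf{Q}}
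\newcommand{\mr}{\mathbf{R}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Vote}{\mathsf{Vote}}
\newcommand{\Refine}{\mathsf{Refine}}

\title{Gap-Free Streaming PCA Without the Power Method Term:\\ Optimal Rates under Heavy Tails and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gap-free streaming principal component analysis (PCA), we see i.i.d.\ $d\times d$ matrices with mean $\msig$ and matrix variance $V$. With probability $1-\zeta$, we must find a unit vector with squared mass at most $\Delta$ on eigenvalues below $(1-\gamma)\lam_1(\msig)$. Writing $\kappa=V/(\gamma\lam_1)^2$, Gu, Kumar, Tian, and Yang \cite{GKTY26} showed that Oja's algorithm does so with $\widetilde O(\frac{\kappa}{\Delta\zeta^3}+\frac1\gamma)$ samples. We give a one-pass, $O(d)$-space algorithm that uses
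\[O\Par{\kappa\Par{\log d+\frac{\log(1/\zeta)}{\Delta}}}\]
samples whenever $\kappa\ge1$ and $\zeta\ge\exp(-\exp(\Delta^{-1/2}))$. With $O(d\log\frac1\zeta)$ space the bound holds for all $\zeta$. Once $\kappa$ exceeds an absolute constant, we show that this is optimal up to a constant factor, even among algorithms with unlimited memory. The $\frac1\gamma$ term is removed by solving one linear system in each sample. The same algorithm handles noise with only $p\in(1,2]$ finite moments at the optimal rate, and tolerates the largest possible fraction of outliers up to a constant factor.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that independent copies $\ma_1,\ma_2,\ldots$ of a random $d\times d$ matrix arrive one at a time, and that their mean $\msig$ is positive semidefinite with top eigenvalue $\lam_1$. \emph{Streaming PCA} asks for an approximate top eigenvector of $\msig$, using one pass and about as much memory as the answer occupies. In the \emph{gap-free} formulation nothing is assumed about the spectrum. The goal is a $(\gamma,\Delta)$-cPCA: a unit vector whose squared projection onto eigenvalues below $(1-\gamma)\lam_1$ is at most $\Delta$.

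The standard method is Oja's algorithm \cite{Oja82}, which multiplies its iterate by $\id+\eta_t\ma_t$ and normalizes. Gu, Kumar, Tian, and Yang \cite{GKTY26} recently analyzed it assuming only that the matrix variance of $\ma_t$ is at most $V$ (Model~\ref{model:var}). Let $\kappa\defeq\frac{V}{\gamma^2\lam_1^2}$. Their main theorem gives a $(\gamma,\Delta)$-cPCA with probability $1-\zeta$ from
\begin{equation}\label{eq:old}
O\Par{\frac{\kappa}{\Delta}\cdot\frac{\log^2(\frac{d}{\Delta\zeta})\log(\frac1\zeta)}{\zeta^3}+\frac{\log(\frac d{\Delta\zeta})}{\gamma}}
\end{equation}
samples, and they prove a lower bound of $\Omega(\frac\kappa\Delta)$.

These two bounds differ in their dependence on $d$ and on $\zeta$. They also differ by the additive $\frac1\gamma$ term, which can exceed the lower bound by an arbitrarily large factor. This term is inherited from the power method, and no choice of positive step sizes removes it. Indeed, even without noise, one Oja step multiplies the relative weight of the eigenvalue $(1-2\gamma)\lam_1$ by at least $1-2\gamma$. We are led to the following question.
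\begin{center}
\emph{How many samples does gap-free PCA need under moment assumptions alone,\\ and can a one-pass algorithm with $O(d)$ memory attain that number?}
\end{center}

\subsection{Our results}

Throughout, $\zeta\in(0,\frac13]$ and
\begin{equation}\label{eq:H}
L\defeq\log\frac1\zeta,\qquad H\defeq\log d+L\log^2(eL).
\end{equation}
Our main result, Theorem~\ref{thm:main}, improves \eqref{eq:old} in the same model, still with one pass and $O(d)$ space, to
\[O\Par{(1+\kappa)H+\frac{\kappa L}{\Delta}+\log\frac1\Delta}.\]
The $\frac1\gamma$ term is gone, $\frac1\Delta$ is no longer multiplied by any function of $d$, and $\zeta^{-3}$ has disappeared. For example, if $\kappa,\Delta,\zeta$ are constants, we use $O(\log d)$ samples for every $\gamma$, whereas \eqref{eq:old} is of order $\log^2d+\frac{\log d}\gamma$.

Theorem~\ref{thm:lower} shows that for $\kappa\ge256$, $\gamma\le\frac12$ and $\Delta\le\frac14$, every algorithm needs $\Omega(\kappa(\log d+\frac L\Delta))$ samples, regardless of its memory. Our upper bound matches this whenever $\log^2(eL)=O(\frac1\Delta)$, and in particular for all $\zeta\ge\exp(-\exp(\Delta^{-1/2}))$. With $O(dL)$ space we match it for every $\zeta$.

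The method extends beyond finite variance. Suppose the noise in matrix-vector products has $p$th moment at most $\sigma^p$, for some $p\in(1,2]$. Put $q\defeq\frac p{p-1}$ and $\kappa\defeq(\frac{\sigma}{\gamma\lam_1})^q$. Theorem~\ref{thm:heavy} shows that for $\kappa\ge1$,
\[O\Par{\kappa\Par{H+\frac{L}{\Delta^{q/2}}}}\]
samples suffice. This remains true if the sample distribution is corrupted by a small multiple of $\Delta^{q/2}/\kappa$ in total variation. Theorem~\ref{thm:lower} shows that this sample size is optimal in the same sense as above, and that a constant factor more corruption makes the problem unsolvable.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Work & Samples & Space & Use of each sample\\
\midrule
\cite{GKTY26}, Theorem 1 & $\frac{\kappa L}{\Delta\zeta^3}\log^2\frac d{\Delta\zeta}+\frac1\gamma\log\frac d{\Delta\zeta}$ & $d$ & one product\\
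\cite{GKTY26}, Theorem 3 & $\frac{\kappa L^2}{\Delta}\log^2\frac d{\Delta\zeta}+\frac L\gamma\log\frac d{\Delta\zeta}$ & $dL^2$ & $O(L)$ products\\
\textbf{Theorem~\ref{thm:main}(b)} & $\kappa(H+\frac L\Delta)+\frac1\gamma(H+\log\frac1\Delta)$ & $d$ & two products\\
\textbf{Theorem~\ref{thm:main}(a)} & $\kappa(H+\frac L\Delta)$ & $d$ & one linear solve\\
\textbf{Theorem~\ref{thm:heavy}} & $\kappa(\log d+\frac L\Delta)$ & $dL$ & $O(L)$ linear solves\\
\midrule
\textbf{Theorem~\ref{thm:lower}} (lower bound) & $\kappa(\log d+\frac L\Delta)$ & any & any\\
\bottomrule
\end{tabular}
\caption{Gap-free PCA under Model~\ref{model:var} with $\kappa\ge256$, up to constant factors. A product is a matrix-vector product with the sample or its transpose.}
\end{table}

These gains come from a new algorithm, and they have costs. The linear solve needs only $O(d)$ space, and only $O(d)$ time for samples $\vx\vx^\top$ given by $\vx$. For general samples it can take $O(d)$ matrix-vector products. If only two products per sample are allowed, Theorem~\ref{thm:main}(b) keeps the improved statistical term. It also keeps the last term of \eqref{eq:old}, with $L$ replaced by $L\log^2(eL)$. Our universal constants are very large, and we make no claim of practicality. Finally, we do not know whether the $\log^2(eL)$ factor is necessary in $O(d)$ space.

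\subsection{Our techniques}

\textbf{Resolvent steps.}
We group samples into blocks. Each block yields a random matrix $\mb$, called a \emph{filter}, which approximates a function of $\msig$ that decays on the scale $\gamma\lam_1$ below $\lam_1$. Oja's affine step cannot be steeper than $1/\lam_1$ near $\lam_1$ while staying nonnegative on the spectrum, so its blocks have length at least about $\frac1\gamma$. We replace the step by the imaginary part of a resolvent of $\ma_t$. This function can be made arbitrarily steep near $\lam_1$, yet takes values in $[0,2]$. Steepness removes the $\frac1\gamma$ term, and boundedness controls heavy tails and outliers.

\textbf{Competing with the best subsequence.}
The analysis of \cite{GKTY26} keeps the entire matrix product close to its mean, which costs $\kappa\log^2d$ samples. We can afford only constant accuracy in each of $T=O(\log d+L)$ blocks, and then a single block may destroy the overlap with the top eigenvector $\vv$. We therefore iterate
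\[\vx_t\gets\alpha_t\vx_{t-1}+K\beta_t\mb_t\vx_{t-1},\]
with independent standard Gaussians $\alpha_t,\beta_t$ and a large constant $K$. Then $\vv^\top\vx_T$ is a multilinear form in Gaussian vectors, with a coefficient for every \emph{subsequence} of the blocks. Except with probability $2^{-T}$, its absolute value is at least $2^{-O(T)}$ times the largest coefficient. So it is enough that one subsequence, chosen in hindsight, has a large product.

\textbf{Existence of a good subsequence.}
This is the main step. A filter is a product of i.i.d.\ symmetric matrices, so $\mb$ and $\mb^\top$ have the same law. Consider a game in which an adversary repeatedly forbids less than a quarter of the possible next filters. By also discarding their transposes, we can answer with a random filter whose conditional mean is symmetric. An integral identity for polynomials shows that any such sequence has a large subproduct with positive probability. Hence the adversary cannot win, and a greedy scan finds a good subsequence with probability $1-e^{-\Omega(T)}$. This is why $\log d$ and the confidence term add rather than multiply.

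\textbf{Selection and refinement.}
Growth of $\vx_T$ forces a constant fraction of the iterates to be warm starts. We pick one with a sequential test, and then run a power method with geometrically improving accuracy. Each step of that method is made reliable by a majority vote that stores a single vector.

\subsection{Related work}

\textbf{Streaming and gap-free PCA.}
The closest work is \cite{GKTY26}, whose model and objective we adopt. It follows the gapped analysis of \cite{JJKNS16}, its extension to $k$-PCA \cite{HNW21}, and the gap-free results of \cite{Shamir16,AL17}. Averaging and inference for Oja's algorithm on vector data are studied in \cite{PRS26,XL26}. Momentum reduces the number of power iterations to order $\gamma^{-1/2}$ \cite{DHMRX17,AEM26}. Shift-and-invert methods \cite{GHJKMNS16} apply a resolvent of the \emph{mean} through a stochastic linear system solver, whereas we apply a resolvent of each sample. A different implicit PCA update appears in \cite{AW20}.

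\textbf{Complex step sizes.}
Buzaglo, Garber, Hazan, and Shamir \cite{BGHS26} obtain $O(\sqrt{n\log d\log n})$ regret for adversarial online PCA in linear memory. They use a random step size, analyzed through complex step sizes and Jensen's formula. Bounding a matrix product from below by examining imaginary step sizes also underlies the multivariate Golden--Thompson inequality \cite{SBT17}. Our Lemma~\ref{lem:adapted} is an argument of this kind, based on the polynomial case of Carleman's formula. What we add to it is the subsequence argument, which gives an exponentially small failure probability from a single run.

\textbf{Heavy tails and outliers.}
Passing each sample through a damping function is due to Catoni \cite{Catoni12}. Minsker \cite{Minsker18} extended it to matrices, including the case of $p<2$ moments, with estimators that store a $d\times d$ matrix. Our corruption model is that of \cite{DKPP23}. That work treats sub-Gaussian vectors, with nearly linear memory and polynomially many samples. Its stronger distributional assumption permits error guarantees that moment bounds like ours do not imply.

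\textbf{Confidence amplification.}
Our sequential test uses the moving thresholds of Grossman and Moshkovitz \cite{GM16}, also used by Gong and Sellke \cite{GS23}. The latter prove that order $L\log^2L$ trials are necessary for selecting a good arm of an infinite-armed bandit with a fixed budget. This suggests that removing our $\log^2(eL)$ factor requires more than a better test. Our vote is a geometric version of the Boyer--Moore algorithm \cite{BM91}; see \cite{Narayanan18} for related algorithms.

\section{Preliminaries}

Section~\ref{ssec:notation} fixes notation, and Section~\ref{ssec:problem} defines the objective and the two models.

\subsection{Notation}\label{ssec:notation}

Vectors and matrices are written in boldface. The symbol $\norm\cdot$ means the Euclidean norm of a vector or the operator norm of a matrix. We write $[n]=\{1,\ldots,n\}$ and $\ii=\sqrt{-1}$. Logarithms are natural unless marked. Scalar functions act on symmetric matrices through their eigenvalues. For matrices $\my_1,\my_2,\ldots$ and $S=\{t_1<\cdots<t_j\}$, let $\my_S\defeq\my_{t_j}\cdots\my_{t_1}$, with $\my_\emptyset\defeq\id$. Space is the number of stored reals, and arithmetic is exact. Implicit constants depend only on the exponent $p$ below, so they are universal under Model~\ref{model:var}.

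\subsection{Main problem}\label{ssec:problem}

Let $\msig\in\R^{d\times d}$ be positive semidefinite, with $\lam_1\defeq\norm\msig>0$. Fix $\gamma,\Delta\in(0,1)$, and let $\mpp$ be the orthogonal projector onto the eigenvectors of $\msig$ with eigenvalues $<(1-\gamma)\lam_1$.

\begin{definition}[cPCA]
A unit vector $\vw$ is a \emph{$(\gamma,\Delta)$-cPCA} of $\msig$ if $\norm{\mpp\vw}^2\le\Delta$.
\end{definition}

\begin{model}[Model 1 of \cite{GKTY26}]\label{model:var}
The $\ma_t\in\R^{d\times d}$ are i.i.d.\ with mean $\msig$. Both $\E[(\ma_t-\msig)(\ma_t-\msig)^\top]$ and $\E[(\ma_t-\msig)^\top(\ma_t-\msig)]$ have norm at most $V$.
\end{model}

\begin{model}\label{model:heavy}
Fix $p\in(1,2]$, $\sigma>0$ and $\eps\ge0$. A random matrix $\ma^\star$ has mean $\msig$, and for all unit $\vx\in\R^d$,
\[\E\norm{(\ma^\star-\msig)\vx}^p\le\sigma^p,\qquad\E\norm{(\ma^\star-\msig)^\top\vx}^p\le\sigma^p.\]
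The $\ma_t$ are i.i.d., with law within total variation distance $\eps$ of the law of $\ma^\star$.
\end{model}

Model~\ref{model:var} is the case $p=2$, $\sigma^2=V$, $\eps=0$. In both models we set
\[q\defeq\frac p{p-1},\qquad\kappa\defeq\Par{\frac{\sigma}{\gamma\lam_1}}^q.\]
As in \cite{GKTY26}, a streaming algorithm may use the current sample to update its state, but cannot return to earlier samples. The parameters $p,\sigma,\lam_1$ are given to the algorithm. Section~\ref{ssec:unknown} shows that a rough estimate of $\lam_1$ is enough.

Replacing $\ma_t$ by $\frac12(\ma_t+\ma_t^\top)$ preserves both models, by convexity and because applying a map cannot increase total variation distance. From now on, $\ma_t$ and $\ma^\star$ are symmetric.

\section{Spectral Filters}

This section turns blocks of samples into filters, which are the only way the algorithm accesses the data. We fix the following universal constants, which we have not tried to optimize:
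\begin{equation}\label{eq:constants}
K\defeq30\cdot2^{89\cdot1440},\quad\theta\defeq\frac1{4K},\quad a\defeq2\log\frac2\theta,\quad\chi\defeq\frac{\theta e^{-2a}}{12},\quad W\defeq2\log\frac4\chi.
\end{equation}
Note that $W\ge4a\ge1$.

\begin{definition}[Filter]\label{def:filter}
Let $\mu,g>0$ satisfy $\lam_1\le\mu+Wg$, and let $\delta\in(0,1]$. A random matrix $\mb\in\R^{d\times d}$ is a \emph{$(\mu,g,\delta)$-filter} with \emph{center} $\mc=\psi(\msig)$ if $\mb^\top$ has the same law as $\mb$, and
\[\E\norm{(\mb-\mc)\vx}^2\le\delta^2\quad\text{for all unit }\vx\in\R^d.\]
Here $\psi$ must be deterministic, nonnegative and nondecreasing on $(-\infty,\mu+Wg]$, with
\begin{equation}\label{eq:profile}
e^{-2x}\le\psi(\mu-xg)\le e^{-x/2},\qquad\psi(\mu+xg)\le e^x\qquad\text{for all }x\in[0,W].
\end{equation}
\end{definition}

In particular $\psi(\mu)=1$ and $\norm\mc=\psi(\lam_1)\le e^W$. For a scale $\tau>0$, define the resolvent step and the Oja step by
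\[\phi_{\rm res}(\lam)\defeq\frac{2\tau^2}{\tau^2+(\mu+\tau-\lam)^2},\qquad\phi_{\rm Oja}(\lam)\defeq1+\frac{\lam-\mu}\tau.\]
Computing $\phi_{\rm res}(\ma_t)\vx$ means solving one linear system in the positive definite matrix $\tau^2\id+((\mu+\tau)\id-\ma_t)^2$. The conjugate gradient method does this with $O(1)$ stored vectors. Its number of iterations is at most the number of distinct eigenvalues, and so at most $\min\{d,\operatorname{rank}(\ma_t)+1\}$.

We first bound the bias and variance of one resolvent step.

\begin{lemma}\label{lem:resolvent}
Under Model~\ref{model:heavy}, let $\phi=\phi_{\rm res}$ and $\nu\defeq(\frac\sigma\tau)^p+\eps$. For every unit $\vx\in\R^d$,
\[\norm{\E\phi(\ma_t)-\phi(\msig)}\le16\nu,\qquad\E\norm{(\phi(\ma_t)-\phi(\msig))\vx}^2\le16\nu.\]
\end{lemma}

\begin{proof}
Let $z\defeq\mu+\tau-\ii\tau$, and define
\[\mr\defeq\tau(z\id-\ma^\star)^{-1},\qquad\mr_0\defeq\tau(z\id-\msig)^{-1},\qquad\me\defeq\frac{\ma^\star-\msig}\tau.\]
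The matrices $\mr,\mr_0$ equal their transposes and have norm at most $1$. Taking entrywise imaginary parts, $\phi(\ma^\star)=2\operatorname{Im}\mr$ and $\phi(\msig)=2\operatorname{Im}\mr_0$. The resolvent identity gives
\begin{equation}\label{eq:resolvent}
\mr-\mr_0=\mr\me\mr_0=\mr_0\me\mr_0+\mr_0\me\mr\me\mr_0.
\end{equation}
Put $\vy\defeq\mr_0\vx$ and $Z\defeq\norm{\me\vy}$. The vector $\vy$ is deterministic and $\norm\vy\le1$. Splitting it into real and imaginary parts gives $\E Z^p\le(\sqrt2\sigma/\tau)^p\le2(\sigma/\tau)^p$.

By the first equality in \eqref{eq:resolvent}, $\norm{(\mr-\mr_0)\vx}^2\le\min\{4,Z^2\}\le2Z^p$. Hence
\[\E\norm{(\phi(\ma^\star)-\phi(\msig))\vx}^2\le16(\sigma/\tau)^p.\]
By the second equality,
\[\vx^\top(\mr-\mr_0)\vx=\vy^\top\me\vy+(\me\vy)^\top\mr(\me\vy).\]
The left side and the term $\vy^\top\me\vy$ both have modulus at most $Z$. So the last term has modulus at most $\min\{2Z,Z^2\}\le2Z^p$. Since $\E[\vy^\top\me\vy]=0$, we get $|\vx^\top(\E\phi(\ma^\star)-\phi(\msig))\vx|\le8(\sigma/\tau)^p$. The matrix here is symmetric, so this bounds its norm.

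Finally, $\phi$ takes values in $[0,2]$. Passing from $\ma^\star$ to $\ma_t$ therefore adds at most $2\eps$ to the bias and at most $4\eps$ to the second moment.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $\mu,g,\delta$ be as in Definition~\ref{def:filter}, and let $\rho\defeq(\frac\sigma g)^q$. A fresh copy of a $(\mu,g,\delta)$-filter can be applied to a vector in one pass and $O(d)$ space, using the following number of samples.
\begin{enumerate}
\item[(a)] Under Model~\ref{model:var}, with resolvent steps: $O(1+\rho\delta^{-2})$.
\item[(b)] Under Model~\ref{model:var}, with Oja steps: $O(1+\frac\mu g+\rho\delta^{-2})$.
\item[(c)] Under Model~\ref{model:heavy}, with resolvent steps: $O((1+\rho)\delta^{-q})$, provided $\eps\le\frac{c\delta^q}{1+\rho}$ for a constant $c=c(p)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a large constant $C\ge2W$, define $(s,b)$ in the three cases as
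\[\Par{\lceil C(1+\rho\delta^{-2})\rceil,\,1},\qquad\Par{\lceil C(1+\tfrac\mu g+\rho\delta^{-2})\rceil,\,1},\qquad\Par{\lceil C(1+\rho)\delta^{-\frac1{p-1}}\rceil,\,\lceil\tfrac1\delta\rceil}.\]
Let $\tau\defeq sg$, and let $\phi$ be the relevant step. Let each of $\mx_1,\ldots,\mx_s$ be the average of $\phi(\ma_t)$ over $b$ fresh samples, and set
\[\mb\defeq\mx_s\cdots\mx_1,\qquad\psi\defeq\max\{\phi,0\}^s.\]
This uses $sb$ samples, which is the stated number because $q=1+\frac1{p-1}$. Computing $\mb\vx$ takes $O(1)$ stored vectors. The $\mx_j$ are i.i.d.\ and symmetric, so $\mb^\top$ has the law of $\mb$. In all cases $\phi\ge0$ on $[0,\infty)$; in (b) this uses $\tau\ge\mu$. Thus $\mc\defeq\psi(\msig)=\phi(\msig)^s$.

To check \eqref{eq:profile}, write $u=\frac{\lam-\mu}\tau$, and note that $\frac Ws\le\frac12$. Both steps equal $1$ at $u=0$ and increase for $u\le\frac12$. The derivative of $\log\phi$ in $u$ is $\frac{2(1-u)}{1+(1-u)^2}$ or $\frac1{1+u}$. Each of these lies in $[\frac12,2]$ for $u\in[-\frac12,0]$, and is at most $1$ for $u\in[0,\frac12]$. This gives \eqref{eq:profile}, as well as $\norm{\phi(\msig)}\le e^{W/s}$.

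It remains to bound the error. The conclusions of Lemma~\ref{lem:resolvent} hold in all cases; in (b) they follow directly from Model~\ref{model:var}. Also $s\nu=(\rho/s)^{p-1}+s\eps$. Therefore, for any constant $\xi>0$, taking $C$ large and then $c$ small ensures
\[16s\nu\le\xi\delta,\qquad\frac{16s\nu}b\le\xi\delta^2.\]
Let $\mm\defeq\E\mx_1$ and $\Lambda\defeq e^{W/s}(1+16\nu)$, so that $\norm\mm\le\Lambda$ and $\Lambda^s\le e^{W+\xi}$. Telescoping gives
\[\norm{\mm^s-\mc}\le16s\nu\Lambda^{s-1}\le\xi e^{W+\xi}\delta.\]
For unit $\vx$, let $v_j\defeq\E\norm{(\mx_j\cdots\mx_1-\mm^j)\vx}^2$. By independence, $v_j\le\Lambda^2v_{j-1}+\frac{16\nu}b(v_{j-1}+\Lambda^{2j-2})$. Since $v_0=0$,
\[v_s\le\Par{\Lambda^2+\frac{16\nu}b}^s-\Lambda^{2s}\le e^{2W+2\xi}\Par{e^{\xi\delta^2}-1}.\]
For a small enough constant $\xi$, we conclude that $\E\norm{(\mb-\mc)\vx}^2\le v_s+\norm{\mm^s-\mc}^2\le\delta^2$.
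\end{proof}

\section{Finding a Warm Start}

We now use $O(H)$ filters of constant accuracy to find a unit vector $\vw$ with $\norm{\mc\vw}\ge\theta$. Section~\ref{ssec:subseq} finds a large subproduct, Section~\ref{ssec:walk} turns it into many good iterates, and Section~\ref{ssec:select} selects one of them.

\subsection{Growth along a subsequence}\label{ssec:subseq}

The first lemma allows the matrices to be dependent, provided their conditional means are symmetric.

\begin{lemma}\label{lem:adapted}
Let $\vv\in\R^d$ be a unit vector, and let real matrices $\my_1,\ldots,\my_k$ be adapted to a filtration $\{\calF_t\}$. Suppose that almost surely, for every $t\in[k]$,
\[\E[\my_t\mid\calF_{t-1}]\text{ is symmetric},\qquad\E[\my_t^\top\my_t\mid\calF_{t-1}]\preceq9\id,\qquad\vv^\top\my_t\vv\ge\tfrac12.\]
Then $\max_{S\subseteq[k]}K^{|S|}|\vv^\top\my_S\vv|\ge2^{88k}$ with positive probability.
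\end{lemma}

\begin{proof}
For complex $z$ and real $r>0$, define
\[f(z)\defeq\vv^\top(\id+z\my_k)\cdots(\id+z\my_1)\vv,\qquad G(r)\defeq\sum_{S\subseteq[k]}r^{|S|}|\vv^\top\my_S\vv|,\qquad h(r)\defeq\frac{\E\log G(r)}k.\]
Then $|f(z)|\le G(|z|)$. The function $h$ is nonnegative, nondecreasing, and convex in $\log r$. Since $\E\norm{\my_S\vv}^2\le9^{|S|}$, Jensen's inequality gives
\begin{equation}\label{eq:hupper}
h(r)\le\log(1+3r).
\end{equation}

The polynomial $f$ is real and $f(0)=1$, so $f(z)=\prod_j(1+\xi_jz)$ for complex numbers $\xi_j$ with $\sum_j\xi_j=f'(0)\ge\frac k2$. For real $y$ we have $|f(\ii y)|^2=f(\ii y)f(-\ii y)=\prod_j(1+\xi_j^2y^2)$. We use the identity
\[\int_0^\infty\frac{\log|1+\xi^2y^2|}{y^2}\dd y=\pi|\operatorname{Re}\xi|.\]
For $\operatorname{Re}\xi>0$ it is the real part of $\int_0^\infty y^{-2}\log(1+\xi^2y^2)\dd y=\pi\xi$, which follows by integrating by parts. The case $\operatorname{Re}\xi<0$ is symmetric, and the case $\operatorname{Re}\xi=0$ reduces to $\int_0^\infty y^{-2}\log|1-y^2|\dd y=0$. Summing over $j$, almost surely
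\begin{equation}\label{eq:carleman}
\int_0^\infty\frac{\log|f(\ii y)|}{y^2}\dd y=\frac\pi2\sum_j|\operatorname{Re}\xi_j|\ge\frac{\pi k}4.
\end{equation}

Next we show that small $y$ contributes little. For a complex vector $\vx$,
\[\norm{(\id+\ii y\my_t)\vx}^2=\norm\vx^2+\ii y\,\vx^*(\my_t-\my_t^\top)\vx+y^2\norm{\my_t\vx}^2.\]
If $\vx$ is $\calF_{t-1}$-measurable, the middle term has conditional mean zero. Hence $\E|f(\ii y)|^2\le(1+9y^2)^k$, and so $\E\log|f(\ii y)|\le\frac92ky^2$.

We may take expectations under the integral in \eqref{eq:carleman}, because the positive part of the integrand is jointly integrable. For $y\le1$ this holds since $|f(\ii y)|^2-1$ is a polynomial in $y^2$ with integrable coefficients and no constant term. For $y\ge1$ it follows from \eqref{eq:hupper}. Splitting the integral at $\frac1{18}$ and $30$ gives
\[\frac\pi4\le\frac14+18h(30)+\int_{30}^\infty\frac{\log(1+3y)}{y^2}\dd y.\]
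The last integral equals $\frac{\log91}{30}+3\log\frac{91}{90}<\frac14$, so $h(30)\ge\frac1{72}$.

On the other hand, $h(\frac1{432})\le\frac1{144}$ by \eqref{eq:hupper}, and $\log(30\cdot432)<10$. By convexity, $h$ has slope at least $\frac1{1440}$ in $\log r$ beyond $r=30$. Thus $h(K)\ge\frac1{1440}\log\frac K{30}=89\log2$, and $G(K)\ge2^{89k}$ with positive probability. The sum $G(K)$ has $2^k$ terms, which proves the claim.
\end{proof}

For i.i.d.\ matrices, we can upgrade positive probability to probability exponentially close to one.

\begin{lemma}\label{lem:subseq}
Let $\mb_1,\ldots,\mb_T$ be i.i.d.\ copies of $\mb$, where $T$ is a multiple of $8$. Suppose that $\mb^\top$ has the law of $\mb$, that $\E[\mb^\top\mb]\preceq2\id$, and that $\Pr[\vv^\top\mb\vv\ge\frac12]\ge\frac34$ for a unit vector $\vv$. With probability at least $1-e^{-T/32}$,
\[\max_{S\subseteq[T]}K^{|S|}|\vv^\top\mb_S\vv|\ge2^{11T}.\]
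\end{lemma}

\begin{proof}
Let $k\defeq\frac T8$, and let $\mathcal D$ be the law of $\mb$. Call a tuple $(\my_1,\ldots,\my_k)$ \emph{winning} if $\max_{S\subseteq[k]}K^{|S|}|\vv^\top\my_S\vv|\ge2^{88k}$. By backward induction, call a tuple $\mathcal Y$ of length less than $k$ winning if
\[\mathcal D(\{\my:(\mathcal Y,\my)\text{ is winning}\})\ge\tfrac14.\]
All of these sets are measurable by Fubini's theorem.

We claim that the empty tuple is winning. Suppose it is not. For a non-winning $\mathcal Y$ of length less than $k$, let
\[\mathcal G(\mathcal Y)\defeq\left\{\my:\ \vv^\top\my\vv\ge\tfrac12,\text{ and neither }(\mathcal Y,\my)\text{ nor }(\mathcal Y,\my^\top)\text{ is winning}\right\}.\]
This set is closed under transposition. Since $\mathcal D$ is invariant under transposition, a union bound gives $\mathcal D(\mathcal G(\mathcal Y))\ge\frac14$. Starting from the empty tuple, draw each $\my_t$ from $\mathcal D$ conditioned on $\mathcal G(\my_1,\ldots,\my_{t-1})$. No tuple produced in this way is winning. However, each conditional law is invariant under transposition, so its mean is symmetric. It also satisfies $\E[\my_t^\top\my_t\mid\my_1,\ldots,\my_{t-1}]\preceq8\id$. By Lemma~\ref{lem:adapted}, the final tuple is winning with positive probability, a contradiction.

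Now scan $\mb_1,\ldots,\mb_T$, and keep $\mb_t$ whenever appending it to the kept tuple gives a winning tuple. Until $k$ matrices are kept, each is kept with conditional probability at least $\frac14$. By Hoeffding's inequality, the chance of keeping fewer than $k$ is at most $\Pr[\mathrm{Bin}(T,\frac14)<\frac T8]\le e^{-T/32}$. Otherwise the kept tuple gives the conclusion, as $88k=11T$.
\end{proof}

\subsection{A randomized power method}\label{ssec:walk}

For the rest of this section, fix a $(\mu,g,\frac\theta4)$-filter with center $\mc$. Call a unit vector $\vw$ \emph{strong} if $\norm{\mc\vw}\ge4\theta=\frac1K$, and \emph{weak} if $\norm{\mc\vw}<\theta$. Given independent copies $\mb_t$ of the filter and independent $\alpha_t,\beta_t\sim\mathcal N(0,1)$, define
\begin{equation}\label{eq:walk}
\vx_0\sim\mathcal N(\mathbf0,\id),\qquad\vx_t\defeq(\alpha_t\id+K\beta_t\mb_t)\vx_{t-1},\qquad\vw_t\defeq\frac{\vx_t}{\norm{\vx_t}}.
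\end{equation}
Almost surely no $\vx_t$ vanishes. We need an elementary anti-concentration bound.

\begin{lemma}\label{lem:chaos}
Let $F$ be a real multilinear form in $j$ independent standard Gaussian vectors. If $c\ne0$ is one of its coefficients in some orthonormal bases, then $\E|F|^{-1/2}\le2^j|c|^{-1/2}$.
\end{lemma}

\begin{proof}
Condition on all vectors but the last, whose coordinates are $g_i$. Then $F=\sum_ig_iF_i$ is a centered Gaussian with standard deviation at least $|F_i|$, for each $i$. Choose $i$ so that $c$ is a coefficient of $F_i$. Since $\E|g_1|^{-1/2}=2^{-1/4}\Gamma(\frac14)/\sqrt\pi<2$, we get $\E|F|^{-1/2}\le2\E|F_i|^{-1/2}$. Now induct on $j$.
\end{proof}

\begin{lemma}\label{lem:walk}
Suppose $\mu\le\lam_1$, and let $T\ge\log_2d$ be a positive multiple of $8$. Let $c_0\defeq\frac1{2\log(Ke^W)}$. With probability at least $1-3e^{-T/32}$, at least $c_0T$ of $\vw_0,\ldots,\vw_{T-1}$ are strong.
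\end{lemma}

\begin{proof}
We compare a lower and an upper bound on $\norm{\vx_T}$. Let $\vv$ be a top unit eigenvector of $\mc$. Since $\mu\le\lam_1$, we have $\norm\mc\ge1$. The matrices $\mb_t/\norm\mc$ satisfy the hypotheses of Lemma~\ref{lem:subseq}: we have $(1+\frac\theta4)^2\le2$, and Markov's inequality bounds the probability of $\vv^\top\mb_t\vv<\frac12\norm\mc$ by $\frac{\theta^2}4\le\frac14$. So, except with probability $e^{-T/32}$, some $S$ has $K^{|S|}|\vv^\top\mb_S\vv|\ge2^{11T}$.

Condition on such filters. Then $\vv^\top\vx_T$ is multilinear in the $T+1$ Gaussian vectors $\vx_0,(\alpha_1,\beta_1),\ldots,(\alpha_T,\beta_T)$. In a basis containing $\vv$, one of its coefficients is $K^{|S|}\vv^\top\mb_S\vv$. Lemma~\ref{lem:chaos} and Markov's inequality give
\begin{equation}\label{eq:lower}
\norm{\vx_T}\ge|\vv^\top\vx_T|\ge2^{-8T}\cdot2^{11T}=8^T,
\end{equation}
except with probability $2^{T+1}\cdot2^{-4T}\le2^{-T}$.

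For the upper bound, we drop the conditioning, and let $\calF_t$ be generated by $\vx_0$ and the first $t$ steps. Then
\[\E\left[\norm{\vx_t}^2\mid\calF_{t-1}\right]\le\Par{1+K^2\Par{\norm{\mc\vw_{t-1}}+\tfrac\theta4}^2}\norm{\vx_{t-1}}^2.\]
The factor in parentheses is at most $5$ if $\vw_{t-1}$ is not strong, and is always at most $5(Ke^W)^2$. Let $N_t$ count the strong vectors among $\vw_0,\ldots,\vw_{t-1}$. Then $5^{-t}(Ke^W)^{-2N_t}\norm{\vx_t}^2$ is a supermartingale with initial mean $d\le2^T$. Except with probability $2^{-T}$, it follows that $\norm{\vx_T}^2\le20^T(Ke^W)^{2N_T}$. Together with \eqref{eq:lower}, this gives $(Ke^W)^{2N_T}\ge3.2^T\ge e^T$, as claimed.
\end{proof}

\subsection{Selecting an iterate}\label{ssec:select}

A \emph{trial} on a unit vector $\vw$ draws a fresh filter $\mb$, and succeeds if $\norm{\mb\vw}\ge2\theta$. By Markov's inequality, $\Pr[\norm{(\mb-\mc)\vw}\ge\theta]\le\frac1{16}$. So a trial succeeds with probability at least $\frac{15}{16}$ if $\vw$ is strong, and at most $\frac1{16}$ if $\vw$ is weak.

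Vectors that are neither strong nor weak could waste many trials. Moving thresholds \cite{GM16,GS23} prevent this. Given an integer $m\ge2$, let $J\defeq\lceil\log_2m\rceil$ and $R\defeq128J^2$. The procedure $\Test(\vw)$ has rounds $j=1,\ldots,J$. Round $j$ runs $R2^j$ trials, and rejects $\vw$ if the fraction of successes is below $\vartheta_j\defeq\frac34-\frac j{4J}$. A vector that survives every round is accepted.

\begin{lemma}\label{lem:test}
$\Test$ accepts a weak vector with probability at most $e^{-m}$, and a strong vector with probability at least $\frac12$. For any unit $\vw$, let $U\defeq2^j$ if $\vw$ is rejected in round $j$, and $U\defeq0$ if it is accepted. Then $\E e^U\le e^3$.
\end{lemma}

\begin{proof}
All three claims use Hoeffding's inequality. A weak vector survives round $J$ with probability at most $\exp(-2R2^J(\frac7{16})^2)\le e^{-m}$. A strong vector is rejected with probability at most $\sum_{j\ge1}\exp(-2R2^j(\frac3{16})^2)\le\frac12$.

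For the last claim, fix $j\ge2$. If a trial on $\vw$ succeeds with probability at most $\vartheta_j+\frac1{8J}$, then surviving round $j-1$ requires a deviation of at least $\frac1{8J}$. Otherwise, failing round $j$ requires such a deviation. In both cases $\Pr[U=2^j]\le\exp(-2R2^{j-1}/(8J)^2)=\exp(-2^{j+1})$. Hence $\E e^U\le e^2+\sum_{j\ge2}\exp(-2^j)\le e^3$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Search(\mu,g,\zeta)$, using $(\mu,g,\frac\theta4)$-filters}
$m\gets\lceil C\log\frac1\zeta\rceil$ for a large universal $C$, and $T\gets8\lceil m+\log_2d\rceil$\;
\For{$t=0,\ldots,T-1$}{
Compute $\vw_t$ as in \eqref{eq:walk}, and mark it independently with probability $\frac mT$\;
\lIf{$\vw_t$ is marked and $\Test(\vw_t)$ accepts}{\Return $\vw_t$}
}
\Return $\perp$ (also return $\perp$ as soon as more than $18Rm$ trials are requested)\;
\end{algorithm}

\begin{proposition}\label{prop:search}
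Let $\lam_1\le\mu+Wg$. Then $\Search(\mu,g,\zeta)$ uses $O(H)$ filters and $O(d)$ space. With probability at least $1-\zeta$, both of the following hold.
\begin{enumerate}
\item[(i)] If it returns a vector $\vw$, then $\norm{\mc\vw}\ge\theta$.
\item[(ii)] If $\mu\le\lam_1$, then it returns a vector.
\end{enumerate}
A variant has the same guarantee with $O(\log d+L)$ filters and $O(dL)$ space.
\end{proposition}

\begin{proof}
At most $T+18Rm=O(H)$ filters are used, and only the current iterate is kept. Every filter comes from fresh samples. We may therefore couple the algorithm with an experiment that first generates all $T$ iterates, and then independently marks and tests each one, without stopping.

By Lemma~\ref{lem:test}, the expected number of weak iterates that are marked and accepted is at most $me^{-m}$. This bounds the probability that (i) fails.

For (ii), there are at least $c_0T$ strong iterates, except with probability $3e^{-T/32}$. Given this, the probability that none of them is marked and accepted is at most $(1-\frac m{2T})^{c_0T}\le e^{-c_0m/2}$. It remains to check the trial budget. By a Chernoff bound, at most $2m$ iterates are marked, except with probability $e^{-m/3}$. By Lemma~\ref{lem:test} and Markov's inequality, the values $U$ of the first $2m$ tests sum to at most $7m$, except with probability $e^{6m-7m}=e^{-m}$. A rejecting test uses at most $2RU$ trials, and an accepting test uses at most $2R2^J\le4Rm$. On these events, the first acceptance occurs within $18Rm$ trials. For large $C$, the failure probabilities sum to at most $\zeta$.

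The variant stores the first $2m$ marked iterates, and runs $3m$ trials on all of them using the same $3m$ filters. It returns any stored iterate that succeeds in at least half of its trials, and $\perp$ if there is none. By Hoeffding's inequality, except with probability $2me^{-m}$, every stored strong iterate qualifies and no weak one does. If $\mu\le\lam_1$, the bounds above show that a strong iterate is stored, except with probability $O(e^{-\Omega(m)})$.
\end{proof}

\section{Streaming PCA Guarantees}

Section~\ref{ssec:refine} improves a warm start to a cPCA, and Section~\ref{ssec:main} proves the main theorems. Section~\ref{ssec:unknown} relaxes the assumption that $\lam_1$ is known.

\subsection{Refinement}\label{ssec:refine}

The procedure $\Vote_r$ reads vectors $\vy_1,\ldots,\vy_N$. It keeps a vector $\vz$ and a counter $k$, which starts at $0$. On reading $\vy_i$, it first sets $\vz\gets\vy_i$ if $k=0$. If now $\norm{\vy_i-\vz}\le4r$, which we call a \emph{match}, it sets $\vz\gets\frac{k\vz+\vy_i}{k+1}$ and increments $k$. Otherwise it decrements $k$. The output is the final $\vz$.

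\begin{lemma}\label{lem:vote}
Suppose fewer than $\frac N8$ of the $\vy_i$ are at distance more than $r$ from a vector $\vy$. Then the output of $\Vote_r$ is within distance $2r$ of $\vy$.
\end{lemma}

\begin{proof}
Let $F(\vz)\defeq2r-\min\{\norm{\vz-\vy},5r\}$. This function is $1$-Lipschitz, with values in $[-3r,2r]$. We track $\Phi\defeq kF(\vz)$, which starts at $0$ and is unaffected by resetting $\vz$ when $k=0$.

Any match leaves a potential of at least $(k+1)F(\vz)-4r\ge\Phi-7r$. Any mismatch leaves $\Phi-F(\vz)\ge\Phi-2r$. Now suppose $\norm{\vy_i-\vy}\le r$. In a match, $\norm{\vz-\vy}\le5r$, so the new potential is at least $2r(k+1)-k\norm{\vz-\vy}-r=\Phi+r$. In a mismatch, $\norm{\vz-\vy}>3r$, so the new potential is $\Phi-F(\vz)\ge\Phi+r$.

Thus each near vector gains at least $r$, and each far vector loses at most $7r$. The final potential is positive, which forces $\norm{\vz-\vy}<2r$.
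\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Refine(\vw_0,\mu,g,\Delta,\zeta)$}
$D\gets\lceil\frac12\log_2\frac1\Delta\rceil$\;
\For{$j=1,\ldots,D$}{
$i\gets D+1-j$, \ $r_j\gets\frac{\chi\theta}{48}2^{-j}$, \ $\delta_j\gets2^{-4-i/2}r_j$, \ $N_j\gets8\lceil1+\frac1i\log_2\frac1\zeta\rceil$\;
$\vz_j\gets\Vote_{r_j}(\mb_1\vw_{j-1},\ldots,\mb_{N_j}\vw_{j-1})$, for fresh copies $\mb_1,\ldots,\mb_{N_j}$ of a $(\mu,g,\delta_j)$-filter\;
$\vw_j\gets\vz_j/\norm{\vz_j}$, or any unit vector if $\vz_j=\mathbf0$\;
}
\Return $\vw_D$\;
\end{algorithm}

\begin{lemma}\label{lem:refine}
Suppose $\mu\le\lam_1\le\mu+g$ and $g\le\frac{\gamma\lam_1}{W+1}$. Let $\vw_0$ be a unit vector with $\norm{\mc\vw_0}\ge\theta$, where $\mc$ is the center of some $(\mu,g,\delta)$-filter. Then $\Refine$ returns a $(\gamma,\Delta)$-cPCA of $\msig$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
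Let $\mc_j=\psi_j(\msig)$ be the center of the filters in stage $j$. Given $\vw_{j-1}$, each input to the vote is farther than $r_j$ from $\mc_j\vw_{j-1}$ with probability at most $\delta_j^2/r_j^2=2^{-8-i}$, independently. The probability that at least $\frac{N_j}8$ inputs are this far is at most $2^{N_j}2^{-(8+i)N_j/8}\le2^{-i}\zeta$. By Lemma~\ref{lem:vote} and a union bound, with probability at least $1-\zeta$,
\begin{equation}\label{eq:votes}
\norm{\vz_j-\mc_j\vw_{j-1}}\le2r_j\quad\text{for all }j\in[D].
\end{equation}

Let $\mq$ project onto the eigenvectors of $\msig$ with eigenvalues at least $\mu-ag$. Assuming \eqref{eq:votes}, we show by induction that
\begin{equation}\label{eq:invariant}
\norm{\mq\vw_j}\ge\frac\theta{12}(1+2^{-j}),\qquad\norm{\mpp\vw_j}\le2^{-j}.
\end{equation}
The case $j=D$ proves the lemma. For $j=0$, \eqref{eq:constants} and \eqref{eq:profile} give $\theta\le\norm{\mc\vw_0}\le e\norm{\mq\vw_0}+\frac\theta2$, so $\norm{\mq\vw_0}\ge\frac\theta6$.

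For the inductive step, let $t\defeq\psi_j(\mu-ag)\ge e^{-2a}$. Since $\psi_j$ is nonnegative and nondecreasing,
\[\norm{\mq\mc_j\vw_{j-1}}\ge t\norm{\mq\vw_{j-1}}\ge\chi,\qquad\norm{(\id-\mq)\mc_j\vw_{j-1}}\le t\norm{(\id-\mq)\vw_{j-1}}.\]
Hence $\vu\defeq\mc_j\vw_{j-1}/\norm{\mc_j\vw_{j-1}}$ satisfies $\norm{\mq\vu}\ge\norm{\mq\vw_{j-1}}$. Moreover $(1-\gamma)\lam_1\le\mu-Wg$, so $\norm{\mc_j\mpp}\le e^{-W/2}=\frac\chi4$. It follows that $\norm{\mpp\vu}\le\frac14\norm{\mpp\vw_{j-1}}$. Finally, \eqref{eq:votes} and $2r_j<\chi$ give $\vz_j\ne\mathbf0$ and
\[\norm{\vw_j-\vu}\le\frac{2\norm{\vz_j-\mc_j\vw_{j-1}}}{\norm{\mc_j\vw_{j-1}}}\le\frac{4r_j}\chi=\frac\theta{12}2^{-j}.\]
The triangle inequality now yields \eqref{eq:invariant}.
\end{proof}

\subsection{Main theorems}\label{ssec:main}

The full algorithm sets $\mu\defeq\lam_1$ and $g\defeq\frac{\gamma\lam_1}{W+1}$. It computes $\vw_0\gets\Search(\mu,g,\frac\zeta2)$ and returns $\Refine(\vw_0,\mu,g,\Delta,\frac\zeta2)$. If $\Search$ returns $\perp$, it outputs an arbitrary unit vector. Recall $L$ and $H$ from \eqref{eq:H}.

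\begin{theorem}\label{thm:main}
Let $\gamma,\Delta\in(0,1)$ and $\zeta\in(0,\frac13]$. Under Model~\ref{model:var}, with $\kappa=\frac V{\gamma^2\lam_1^2}$, the algorithm returns a $(\gamma,\Delta)$-cPCA of $\msig$ with probability at least $1-\zeta$. It makes one pass, uses $O(d)$ space, and always reads at most $n$ samples, where:
\begin{enumerate}
\item[(a)] with resolvent steps, which solve one linear system per sample,
\[n=O\Par{(1+\kappa)H+\frac{\kappa L}\Delta+\log\frac1\Delta};\]
\item[(b)] with Oja steps, which multiply one vector by each sample and by its transpose,
\[n=O\Par{\kappa\Par{H+\frac L\Delta}+\frac{H+\log\frac1\Delta}\gamma}.\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:heavy}
Let $\gamma,\Delta\in(0,1)$, $\zeta\in(0,\frac13]$ and $p\in(1,2]$. There is a constant $c_p>0$ such that the following holds. Under Model~\ref{model:heavy}, suppose $\kappa=(\frac\sigma{\gamma\lam_1})^q\ge1$ and $\eps\le c_p\Delta^{q/2}/\kappa$. Then the algorithm with resolvent steps returns a $(\gamma,\Delta)$-cPCA of $\msig$ with probability at least $1-\zeta$, using one pass, $O(d)$ space, and
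\[n=O\Par{\kappa\Par{H+\frac L{\Delta^{q/2}}}}\]
samples. With $O(dL)$ space, $n=O(\kappa(\log d+L\Delta^{-q/2}))$ samples suffice.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:heavy}]
Use the filters of Lemma~\ref{lem:filter}(a), (b) and (c), respectively. Our choice of $g$ gives $\rho=\Theta(\kappa)$. In stage $j=D+1-i$ of $\Refine$, we have
\[\delta_j=\Theta(2^{i/2}\sqrt\Delta),\qquad N_j=O\Par{1+\frac Li}.\]
So every requested accuracy is $\Omega(\sqrt\Delta)$, and the condition on $\eps$ in Lemma~\ref{lem:filter}(c) holds when $c_p$ is small. Correctness and the space bound follow from Proposition~\ref{prop:search} and Lemma~\ref{lem:refine}.

A filter of accuracy $\delta$ costs $O(n_0+\kappa\delta^{-q})$ samples. Here $n_0=\frac1\gamma$ in Theorem~\ref{thm:main}(b), and $n_0=1$ otherwise. Thus $\Search$ costs $O((n_0+\kappa)H)$ samples, and $\Refine$ costs
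\[O\Par{\sum_{i\in[D]}\Par{1+\frac Li}\Par{n_0+\frac{\kappa\,2^{-iq/2}}{\Delta^{q/2}}}}=O\Par{n_0\Par{D+L\log(eD)}+\frac{\kappa L}{\Delta^{q/2}}}.\]
Theorem~\ref{thm:main} follows, since $L\log(eD)\le L\log(eL)+D$ and $D=O(1+\log\frac1\Delta)$.

In Theorem~\ref{thm:heavy} we have $n_0=1\le\kappa$ and $D=O(\Delta^{-q/2})$, so $\Refine$ costs $O(\kappa L\Delta^{-q/2})$ samples. The two versions of Proposition~\ref{prop:search} give the two stated bounds.
\end{proof}

\subsection{Unknown top eigenvalue}\label{ssec:unknown}

Because $\Search$ certifies its output, it can also locate $\lam_1$ by bisection.

\begin{proposition}
Suppose that, in place of $\lam_1$, the algorithm is given $\bar\lam\in[\lam_1,2\lam_1]$. Then Theorem~\ref{thm:main}(b) still holds. Theorems~\ref{thm:main}(a) and~\ref{thm:heavy} hold with $O(H\log^3\frac e\gamma)$ additional samples.
\end{proposition}

\begin{proof}
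Let $g\defeq\frac{\gamma\bar\lam}{2W+2}$. It suffices to find $\mu\in[\lam_1-g,\lam_1]$ with probability $1-\frac\zeta2$, since the preceding proof applies to any such pair $(\mu,g)$, at failure probability $\frac\zeta2$.

Maintain an interval $[\ell,\ell+w]$ containing $\lam_1$, starting from $\ell=w=\bar\lam/2$. While $w>g$, run $\Search$ with $\mu'\defeq\ell+\frac w2$ and $g'\defeq\frac w{2W}$. These satisfy $\lam_1\le\mu'+Wg'$. Suppose the conclusions of Proposition~\ref{prop:search} hold. If a vector is returned, then $\psi(\lam_1)\ge\theta>\psi(\mu'-ag')$. Hence $\lam_1>\mu'-ag'\ge\ell+\frac w4$, and we increase $\ell$ by $\frac w4$. If $\perp$ is returned, then $\lam_1<\mu'$, and we keep $\ell$. In both cases we may replace $w$ by $\frac{3w}4$. After $O(\log\frac e\gamma)$ rounds, we output $\mu\defeq\ell$.

Give the $i$th round from the end failure probability $2^{-i-1}\zeta$. That round uses $O(i^2H)$ filters, and has $g'=\Theta((\frac43)^ig)$. With resolvent steps, each filter costs $O(1+(\frac34)^i\kappa)$ samples, and the condition on $\eps$ in Lemma~\ref{lem:filter}(c) holds for small $c_p$. With Oja steps, each filter costs $O((\frac34)^i(\kappa+\frac1\gamma))$ samples, because $\mu'\ge g'$. Summing over $i$ proves the claim.
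\end{proof}

\section{PCA Lower Bound}

We close with a lower bound for arbitrary algorithms that know the model parameters. The first instance uses a pair of nearby rotations of one mean, as does Theorem 2 of \cite{GKTY26}, but hides their difference in a rare event. When $p=2$ and $\eps=0$, all of our instances belong to Model~\ref{model:var}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $p\in(1,2]$, $\gamma\in(0,\frac12]$, $\Delta\in(0,\frac14]$, $\zeta\in(0,\frac13]$ and $\sigma\ge16\gamma\lam_1$. Suppose an algorithm reads at most $n$ samples, and returns a $(\gamma,\Delta)$-cPCA with probability at least $1-\zeta$ on every instance of Model~\ref{model:heavy} with $\eps=0$. Then
\[n=\Omega\Par{\kappa\Par{\log d+\frac L{\Delta^{q/2}}}}.\]
If instead $\eps\ge8^q\Delta^{q/2}/\kappa$, then no algorithm succeeds with probability above $\frac12$ on every instance, for any $n$.
\end{theorem}

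\begin{proof}
Let $h\defeq2\gamma\lam_1$. Every mean below has the form $(\lam_1-h)\id+h\vu\vu^\top$ for a unit vector $\vu$. A unit vector $\vw$ is a $(\gamma,\Delta)$-cPCA of this matrix exactly when $\langle\vw,\vu\rangle^2\ge1-\Delta$.

\textit{Confidence.} Let $\vu_\pm\defeq\sqrt{1-2\Delta}\,\ve_1\pm\sqrt{2\Delta}\,\ve_2$. The corresponding means are
\[\msig_\pm=\md\pm\beta(\ve_1\ve_2^\top+\ve_2\ve_1^\top),\]
where $\md$ is diagonal and $0\le\beta\le h\sqrt{2\Delta}$. No vector is a cPCA of both, because $\norm{\vu_+\vu_+^\top+\vu_-\vu_-^\top}=2-4\Delta<2(1-\Delta)$. Let $\omega\defeq8^q\Delta^{q/2}/\kappa\le\frac1{16}$. Draw $\xi\sim\mathrm{Ber}(\omega)$, and set
\[\ma\defeq\md\pm\frac{\beta\xi}\omega(\ve_1\ve_2^\top+\ve_2\ve_1^\top).\]
Then $\E\ma=\msig_\pm$, and $\E\norm{\ma-\msig_\pm}^p\le\beta^p(1+\omega^{1-p})\le(2\beta)^p\omega^{1-p}\le\sigma^p$.

For either sign, all $n$ samples equal $\md$ with probability $(1-\omega)^n\ge e^{-2\omega n}$. On that input, the algorithm is wrong with probability at least $\frac12$ for one of the signs. Hence $e^{-2\omega n}\le2\zeta$, and $n\ge\frac L{6\omega}=\Omega(\kappa L\Delta^{-q/2})$.

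\textit{Outliers.} The point mass at $\md$ is within total variation distance $\omega$ of both laws above. So if $\eps\ge\omega$, the constant stream $\md,\md,\ldots$ is a valid input for both means. This proves the last claim.

\textit{Dimension.} We may assume $d\ge4$, since otherwise the confidence bound suffices. Now let $\omega\defeq8^q/\kappa\le\frac14$. For $i\in[d]$, draw independent $\xi\sim\mathrm{Ber}(\omega)$ and $b_j\sim\mathrm{Ber}(\frac12)$ for $j\ne i$. Set $b_i\defeq0$ and
\[\ma\defeq\lam_1\id-\frac{2h\xi}\omega\operatorname{diag}(b_1,\ldots,b_d).\]
Call this law $P_i$. Its mean is $(\lam_1-h)\id+h\ve_i\ve_i^\top$, and
\[\E\norm{\ma-\E\ma}^p\le h^p+(2h)^p\omega^{1-p}\le(4h)^p\omega^{1-p}=\sigma^p.\]
Let $P_0$ be the law obtained when all $d$ bits are uniform. The chain rule and data processing, applied to $(\xi,\xi b_1,\ldots,\xi b_d)$, give $\mathrm{KL}(P_i\|P_0)\le\omega\log2$. So if $i$ is uniform, its mutual information with the samples is at most $n\omega\log2$. A cPCA identifies $i$, because $1-\Delta>\frac12$. Fano's inequality now gives $\frac23\le\frac{n\omega+1}{\log_2d}$, and therefore $n\ge\frac{\log_2d}{6\omega}=\Omega(\kappa\log d)$.
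\end{proof}

\end{document}
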